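# Sparsity Penalties Hidden in the Expected Residual Formulation of Stochastic MPEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Chen and Fukushima replace the lower level of a stochastic mathematical program with equilibrium constraints by $\rho$ times an expected residual, built from the restricted NCP function $\max(ab,-b)$. We ask which problem this formulation solves. Let the lower-level mapping carry additive, centered, integrable noise of size $\sigma$, and let $\sigma\to0$ with $\rho\sigma\to\lambda\in(0,\infty)$. Under a stability condition, which holds if the mean lower-level problem is monotone and uniquely solvable, the limit is the mean problem with a concave sparsity penalty on the lower-level variables. The map from scalar noise distributions to penalties is a bijection onto the nonnegative continuous concave functions that vanish at zero and grow sublinearly. Two-point, uniform, exponential and Student $t_2$ noise give the capped $\ell_1$, fraction, logarithmic and $\ell_{1/2}$ penalties. For smooth data satisfying a constraint qualification, noise that is unbounded below produces exact zeros, while the min and Fischer-Burmeister functions with square-integrable noise give a weighted $\ell_0$ penalty at the scale $\rho\sigma^2$. For an affine mean and a convex upper-level set, we find the limit without any stability condition.

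**Key words.** Stochastic mathematical program with equilibrium constraints, restricted NCP function, expected residual minimization, concave penalty, sparsity.

**Mathematics Subject Classification.** 90C33, 90C15, 90C26.

## 1 Introduction

In a stochastic mathematical program with equilibrium constraints (SMPEC) of here-and-now type, an upper-level decision $x$ and a lower-level decision $y$ are both fixed before a random event is observed. We consider

$$\min\ u(x,y)\quad\text{s.t.}\quad x\in X,\quad 0\le y\perp g(x,y)+\sigma\xi\ge0\ \text{ a.s.}\tag{1.1}$$

Here $X\subseteq\Re^n$ is nonempty and closed, the expected cost $u:\Re^{n+m}\to\Re$ and the mean mapping $g:\Re^{n+m}\to\Re^m$ are continuous, and $\sigma>0$. The random vector $\xi$ is integrable with $\mathbb E[\xi]=0$. Its components may be dependent.

Problem (1.1) is often infeasible. Lin, Chen and Fukushima [13] proposed in its place the expected residual minimization (ERM) formulation

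$$\min_{x\in X,\ y\ge0}\ u(x,y)+\rho\,\theta_\sigma(x,y),\qquad \theta_\sigma(x,y):=\sum_{i=1}^m\mathbb E\big[\phi(y_i,\,g_i(x,y)+\sigma\xi_i)\big],\tag{1.2}$$

where $\rho>0$ and $\phi$ is a restricted NCP function. Their principal choice is $\phi_1(a,b)=\max(ab,-b)$, for which they give conditions for bounded level sets. If $X$ is a singleton and $u=0$, then (1.2) is the ERM model of Chen and Fukushima [4], stated for a stochastic nonlinear complementarity problem (SNCP).

Work on ERM has established solvability, error bounds and convergence of sample approximations; see [4, 5, 7, 9, 13]. These results do not describe how the residual affects the upper-level decision. Penalty methods for bilevel programs subtract the optimal value of the lower level [12]. Nothing is subtracted in (1.2), so the unavoidable part of the residual becomes a cost for the upper level.

We compute this cost. For $\phi_1$, it leads to the deterministic problem

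$$\min\ u(x,y)+\lambda\sum_{i=1}^m\kappa_i(y_i)\quad\text{s.t.}\quad x\in X,\quad 0\le y\perp g(x,y)\ge0,\tag{1.3}$$

where $\lambda$ is the limit of $\rho\sigma$ and $\kappa_i$ depends only on the distribution of $\xi_i$. The results are as follows.

- The functions $\kappa_i$ that occur are exactly the nonnegative continuous concave functions that vanish at zero and grow sublinearly. Each comes from a unique centered distribution, given by an explicit formula (Theorem 2.1).

- If (1.3) has a solution that is stable in the sense of Definition 3.1, solutions of (1.2) accumulate only at solutions of (1.3) as $\sigma\to0$ and $\rho\to\infty$ (Theorem 3.1). Theorem 3.2 treats the other four functions in [13] for square-integrable noise, with a constraint qualification for two of them. Theorem 3.3 bounds the error for all $\sigma$ and $\rho$ when the mean is strongly monotone, the cost is Lipschitz, and the noise and lower-level solutions are bounded.

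- For smooth data, convex $X$ and $0<\lambda<\infty$, a feasible limit of stationary points of (1.2) that satisfies the MPEC-MFCQ is C-stationary for (1.3). If the noise is unbounded below, the zero components of the limit are identified after finitely many steps, without strict complementarity (Theorem 3.4).

- For affine $g$ and convex $X$, we determine the limit problem with no stability or monotonicity assumption. Its penalty need not be separable (Theorem 4.1).

Several ingredients are known. For fixed $a$, $\phi_1$ is a multiple of the quantile loss of Koenker and Bassett [11]. The conjugacy between expected positive parts and integrated quantiles, on which Section 2 rests, is in Ogryczak and Ruszczyński [15]. Theorem 3.4 follows the pattern of the deterministic penalty analysis of Hu and Ralph [10]. Noise is also known to act as a regularizer in learning [1, 16]. There the regularizer comes from a second-order expansion, whereas (1.3) retains the whole distribution of each $\xi_i$. Sparsity penalties have been imposed deliberately on complementarity problems, for example in [6]. To our knowledge, their appearance in (1.2) has not been noticed.

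## 2 Penalties Generated by Restricted NCP Functions

Write $b^+=\max(b,0)$ and $b^-=\max(-b,0)$. A restricted NCP function is one whose zeros in the half-plane $a\ge0$ are the points with $b\ge0$ and $ab=0$. On this half-plane, the five functions studied in [13] are

$$\phi_1=ab^++b^-,\qquad \phi_2=a^2(b^+)^2+(b^-)^2,\qquad \phi_3=a^2b^2+(b^-)^2,$$

$$\phi_{\min}=\min{}^2(a,b),\qquad \phi_{\rm FB}=\big(\sqrt{a^2+b^2}-a-b\big)^2 .$$

In this section $\xi$ is a scalar integrable random variable with mean zero.

**Definition 2.1** *The penalty generated by $\phi_1$ and $\xi$ is*

$$\kappa(a):=\inf_{\beta\in\Re}\psi(a,\beta),\qquad \psi(a,\beta):=\mathbb E[\phi_1(a,\beta+\xi)],\qquad a\ge0 .$$

Let $\pi(\beta):=\mathbb E[(\beta+\xi)^+]$. This function is convex, and

$$\partial\pi(\beta)=\big[\mathbb P(\xi>-\beta),\ \mathbb P(\xi\ge-\beta)\big],\qquad \psi(a,\beta)=(1+a)\pi(\beta)-\beta.\tag{2.1}$$

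Let $U$ be uniform on $(0,1)$, and let $Q$ be the nonincreasing function, unique almost everywhere, for which $Q(U)$ has the distribution of $\xi$. Put

$$\Lambda(\tau):=\int_0^\tau Q(s)\,ds,\qquad \Phi(a,\eta):=(1+a)\,\Lambda\Big(\frac{1-\eta}{1+a}\Big)$$

for $0\le\tau\le1$, $a\ge0$ and $-a\le\eta\le1$. The function $\Lambda$ is continuous and concave, with $\Lambda(0)=\Lambda(1)=0$. Since $\Phi$ is the perspective of $\Lambda$ composed with an affine map, it is nonnegative, continuous and jointly concave.

**Lemma 2.1** *For all $a\ge0$ and $\beta\in\Re$,*

$$\psi(a,\beta)=\max_{-a\le\eta\le1}\{\Phi(a,\eta)-\eta\beta\},\qquad \kappa(a)=\Phi(a,0)=(1+a)\Lambda\Big(\frac1{1+a}\Big).\tag{2.2}$$

*If $0<\tau\in\partial\pi(\beta)$, then $\pi(\beta)$ is a supergradient of $\kappa$ at $1/\tau-1$.*

**Proof.** Since $Q$ is nonincreasing,

$$\pi(\beta)=\int_0^1(\beta+Q(s))^+ds=\max_{0\le\tau\le1}\{\tau\beta+\Lambda(\tau)\}.$$

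Substituting this into (2.1) and setting $\eta=1-(1+a)\tau$ gives the first formula. Biconjugation gives $\inf_\beta\{\pi(\beta)-\tau\beta\}=\Lambda(\tau)$ on $[0,1]$, and the choice $\tau=1/(1+a)$ gives the second.

For the last assertion, put $a'=1/\tau-1$. By (2.1), $\beta$ minimizes $\psi(a',\cdot)$. The affine function $\psi(\cdot,\beta)$ therefore majorizes $\kappa$ and agrees with it at $a'$. Its slope is $\pi(\beta)$. ■

Let $\mathcal K$ be the set of continuous concave functions $\kappa:\Re_+\to\Re_+$ with $\kappa(0)=0$ and $\kappa(a)/a\to0$ as $a\to\infty$. Such functions are nondecreasing.

**Theorem 2.1** *Definition 2.1 gives a bijection from the centered integrable distributions on $\Re$ onto $\mathcal K$. The distribution that generates $\kappa\in\mathcal K$ is that of*

$$\kappa(T)-(1+T)\,\kappa'(T),\qquad T:=\frac{1-U}{U}.\tag{2.3}$$

*Moreover, the right derivative at zero is $\kappa'(0)=-\operatorname{ess\,inf}\xi\in[0,\infty]$.*

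**Proof.** A continuous concave function on $[0,1]$ that vanishes at both endpoints is the integral of its derivative. This derivative is nonincreasing and integrable, with integral zero. Hence centered integrable distributions correspond bijectively to such functions $\Lambda$.

The second formula in (2.2) is inverted by

$$\Lambda(\tau)=\tau\,\kappa\Big(\frac{1-\tau}{\tau}\Big),\qquad 0<\tau\le1.\tag{2.4}$$

Both formulas are perspective transformations, so they preserve concavity. They also preserve nonnegativity, and continuity away from $\tau=0$. Further, $\Lambda(1)=\kappa(0)$, and $\Lambda(\tau)\to0$ as $\tau\downarrow0$ if and only if $\kappa(a)/a\to0$ as $a\to\infty$. This proves the bijection.

Differentiating (2.4) gives $Q(\tau)=\kappa(a)-(1+a)\kappa'(a)$ almost everywhere, where $a=(1-\tau)/\tau$. This is (2.3). Finally,

$$\frac{\kappa(a)}a=\frac{\Lambda(\tau)}{1-\tau}=-\frac1{1-\tau}\int_\tau^1Q(s)\,ds\ \longrightarrow\ -\operatorname{ess\,inf}\xi\qquad(a\downarrow0).\quad■$$

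**Example 2.1** Substitution into (2.3) gives the following pairs. See [3] for the use of such penalties in sparse optimization.

| Noise $\xi$ | Penalty $\kappa(a)$ | Name |
|---|---|---|
| $\pm1$ with equal probabilities | $\min(a,1)$ | capped $\ell_1$ |
| uniform on $[-1,1]$ | $a/(1+a)$ | fraction |
| standard exponential minus $1$ | $\log(1+a)$ | logarithmic |
| Student $t$ with two degrees of freedom | $\sqrt{2a}$ | $\ell_{1/2}$ |
| $(1-r)T^r-rT^{r-1}$, $0<r<1$ | $a^r$ | $\ell_r$ |
| $\frac12\min(U^{-2},4)-\frac32$ | $\int_0^a(1-s)^+ds$ | minimax concave |

For instance, $\kappa(a)=\sqrt{2a}$ gives $(1-2U)/\sqrt{2U(1-U)}$, which has the $t_2$ distribution. In this case

$$\mathbb E[\phi_1(a,b+\sigma\xi)]=(1+a)\,\frac{b+\sqrt{b^2+2\sigma^2}}2-b .$$

This is $\phi_1$ with $b^+$ replaced by its usual square-root smoothing [2]. The results below therefore also show that this smoothing of a deterministic penalty problem introduces an $\ell_{1/2}$ term.

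## 3 ERM Formulation for SMPEC

Except in Subsection 3.1.2, we take $\phi=\phi_1$. A subscript $i$ on $\kappa,\psi,\pi,\Lambda,\Phi$ refers to $\xi_i$, and $e$ is the vector of ones. We denote

$$K(y):=\sum_{i=1}^m\kappa_i(y_i),\qquad Z:=X\times\Re^m_+,$$

$$\mathcal F(p):=\{(x,y)\in Z\mid 0\le y\perp g(x,y)-p\ge0\},\qquad \mathcal F:=\mathcal F(0).$$

When $\lambda=\infty$, the objective $u+\lambda K$ means $K$, and likewise for other penalties. Since $\phi_1$ is positively homogeneous in $b$,

$$\theta_\sigma(x,y)=\sigma\sum_{i=1}^m\psi_i\big(y_i,g_i(x,y)/\sigma\big)\ \ge\ \sigma K(y).\tag{3.1}$$

We write $g_x',g_y'$ for partial Jacobians and $N_X$ for the normal cone to a convex set $X$.

**Definition 3.1** *Let $\bar z=(\bar x,\bar y)\in\mathcal F$.*

(1) *The point $\bar z$ is stable if $\operatorname{dist}(\bar z,\mathcal F(p))\to0$ as $p\to0$.*

(2) *The MPEC-MFCQ holds at $\bar z$ if $X$ is convex, $g$ is continuously differentiable, and $\eta=0$ is the only vector satisfying*

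$$g_x'(\bar z)^T\eta\in N_X(\bar x),\qquad (g_y'(\bar z)^T\eta)_i=0\ \text{ if }\bar y_i>0,\qquad \eta_i=0\ \text{ if }g_i(\bar z)>0 .$$

Condition (2) is the Mangasarian-Fromovitz condition for the tightened program; see [19].

**Lemma 3.1** *Let $\bar z\in\mathcal F$.*

(1) *If $g(\bar x,\cdot)$ is monotone on $\Re^m_+$ and $\bar y$ is the only solution of NCP$(g(\bar x,\cdot))$, then $\bar z$ is stable.*

(2) *If the MPEC-MFCQ holds at $\bar z$, then for small $p$ there are points $(x,y)\in Z$, tending to $\bar z$ as $p\to0$, such that $y_i=0$ whenever $\bar y_i=0$, and $g_i(x,y)=p_i$ whenever $g_i(\bar z)=0$. In particular, $\bar z$ is stable.*

**Proof.** (1) The variational inequality for $g(\bar x,\cdot)-p$ on the compact box $[0,\bar y+e]$ has a solution $y(p)$. For $p=0$, its solution set contains $\bar y$ and is convex by monotonicity. Its solutions near $\bar y$ solve the NCP, so this set is $\{\bar y\}$. By compactness, $y(p)\to\bar y$ as $p\to0$. For small $p$ the upper bounds are therefore inactive, and $(\bar x,y(p))\in\mathcal F(p)$.

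(2) We use Robinson's theorem [17]: if $h$ is continuously differentiable, $C$ is closed and convex, $\bar z\in C$, $h(\bar z)=0$ and $0\in\operatorname{int}h'(\bar z)(C-\bar z)$, then for small $p$ the equation $h(z)=p$ has a solution in $C$ within $O(\|p\|)$ of $\bar z$. Let $h$ consist of the $g_i$ that vanish at $\bar z$, and let $C=X\times\{y\mid y_i=0\text{ if }\bar y_i=0\}$. By separation, the interior condition is equivalent to Definition 3.1(2). The strict inequalities that hold at $\bar z$ persist nearby. ■

### 3.1 The Limit Problem

#### 3.1.1 Convergence of solutions

We first record a standard epi-convergence argument [18, Chapter 7] in the form needed here. All sequences of points in the lemma lie in $Z$.

**Lemma 3.2** *Let $\theta^k:Z\to\Re_+$, $J:\mathcal F\to\Re_+$ and $0<\alpha_k\to0$. Assume that*

(A) *$\liminf\theta^k(z^k)>0$ whenever $z^k\to z\notin\mathcal F$;*

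(B) *$\liminf\theta^k(z^k)/\alpha_k\ge J(z)$ whenever $z^k\to z\in\mathcal F$.*

*Let $z^*\in\mathcal F$ have the following property:*

(C) *for each $\varepsilon>0$, some sequence $\tilde z^k\to z^*$ satisfies $\limsup\theta^k(\tilde z^k)/\alpha_k\le J(z^*)+\varepsilon$.*

*Suppose that $\rho_k\to\infty$, $\rho_k\alpha_k\to\lambda\in[0,\infty]$, and $z^k$ minimizes $u+\rho_k\theta^k$ on $Z$. Then every accumulation point $\bar z$ of $\{z^k\}$ lies in $\mathcal F$ and satisfies $(u+\lambda J)(\bar z)\le(u+\lambda J)(z^*)$.*

**Proof.** Conditions (A) and (B) also hold along subsequences, so we may assume $z^k\to\bar z$. We have

$$u(z^k)+\rho_k\theta^k(z^k)\le u(\tilde z^k)+\rho_k\theta^k(\tilde z^k).$$

Division by $\rho_k$ shows that $\theta^k(z^k)\to0$, so $\bar z\in\mathcal F$ by (A). Now pass to the limit in the displayed inequality using (B) and (C), after dividing by $\rho_k\alpha_k$ if $\lambda=\infty$. Then let $\varepsilon\downarrow0$. ■

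**Theorem 3.1** *Let $\sigma_k\to0$, $\rho_k\to\infty$ and $\rho_k\sigma_k\to\lambda\in[0,\infty]$.*

(1) *If (1.3) has a stable solution, then every accumulation point of solutions of (1.2) with parameters $(\sigma_k,\rho_k)$ solves (1.3).*

(2) *Every stable strict local solution of (1.3) is a limit of local solutions of these problems.*

**Proof.** We apply Lemma 3.2 with $\theta^k=\theta_{\sigma_k}$, $\alpha_k=\sigma_k$ and $J=K$. If $z^k\to(x,y)$, Fatou's lemma gives

$$\liminf\theta_{\sigma_k}(z^k)\ge\sum_i\phi_1(y_i,g_i(x,y)),$$

which proves (A). Condition (B) follows from (3.1) and the continuity of $K$.

Let $z^*=(x^*,y^*)$ be stable. Choose $\beta\in\Re^m$ with $\sum_i\psi_i(y_i^*,\beta_i)\le K(y^*)+\varepsilon$. For large $k$, choose $\tilde z^k=(\tilde x^k,\tilde y^k)\in\mathcal F(\sigma_k\beta)$ with $\tilde z^k\to z^*$. For each $i$, either $g_i(\tilde z^k)=\sigma_k\beta_i$, or $\tilde y_i^k=0$ and $g_i(\tilde z^k)>\sigma_k\beta_i$. Since $\phi_1(0,\cdot)$ is nonincreasing,

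$$\frac{\theta_{\sigma_k}(\tilde z^k)}{\sigma_k}\le\sum_i\psi_i(\tilde y^k_i,\beta_i)\ \longrightarrow\ \sum_i\psi_i(y^*_i,\beta_i).$$

Thus (C) holds at every stable point, and (1) follows.

For (2), intersect $Z$ with a small closed ball centered at the given point. Minimizers on this compact set exist. By the same argument they converge to the center, so they are eventually local solutions of (1.2). ■

The next result uses the assumptions of [13, Theorem 4.1], together with uniqueness of the lower-level solution.

**Corollary 3.1** *Suppose that $X$ is compact, $u$ is bounded below on $Z$, and, for each $x\in X$, $g(x,\cdot)$ is monotone on $\Re_+^m$ and NCP$(g(x,\cdot))$ has exactly one solution. With parameters as in Theorem 3.1, the problems (1.2) have solutions. Any sequence of such solutions is bounded, and its accumulation points solve (1.3).*

**Proof.** The noiseless case of [13, Theorem 4.1] states that $\theta_0$ has bounded level sets on $Z$ if $X$ is compact and each NCP$(g(x,\cdot))$ is monotone with a nonempty bounded solution set. Jensen's inequality gives $\theta_\sigma\ge\theta_0$, so (1.2) is solvable. For its solutions $z^k$ and a fixed $z^0\in\mathcal F$,

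$$\theta_0(z^k)\le\theta_{\sigma_k}(z^0)+\big(u(z^0)-\inf\nolimits_Zu\big)/\rho_k\to0 .$$

Hence $\{z^k\}$ is bounded. The set $\mathcal F$ is nonempty and compact, so (1.3) has a solution. It is stable by Lemma 3.1(1), and Theorem 3.1 applies. ■

In this setting, (1.2) recovers the unpenalized mean problem when $\rho\to\infty$ and $\rho\sigma\to0$. If instead $\sigma\to0$ and $\rho\sigma\to\infty$, its limits minimize $K$ on $\mathcal F$, whatever the cost $u$.

#### 3.1.2 Comparison with the functions $\phi_2$, $\phi_3$, $\phi_{\min}$ and $\phi_{\rm FB}$

**Theorem 3.2** *Let $\xi$ be square integrable, and let $\sigma_k\to0$, $\rho_k\to\infty$ and $\rho_k\sigma_k^2\to\lambda\in[0,\infty]$. Every accumulation point of solutions of (1.2) solves (1.3) in each of the following cases:*

(1) *$\phi\in\{\phi_2,\phi_3\}$, the penalties are $\kappa_i(a)=\inf_\beta\mathbb E[\phi(a,\beta+\xi_i)]$, and (1.3) has a stable solution;*

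(2) *$\phi\in\{\phi_{\min},\phi_{\rm FB}\}$, the penalties are $\kappa_i(0)=0$ and $\kappa_i(a)=\operatorname{Var}(\xi_i)$ for $a>0$, and (1.3) has a solution at which the MPEC-MFCQ holds.*

**Proof.** We use Lemma 3.2 with $\alpha_k=\sigma_k^2$. Condition (A) again follows from Fatou's lemma.

(1) Both functions are positively homogeneous of degree two in $b$, and are nonincreasing in $b$ when $a=0$. Each $\kappa_i$ is a finite nonnegative concave function of $a^2$ that vanishes at zero, so it is lower semicontinuous. The proofs of (B) and (C) in Theorem 3.1 now apply with the normalization $\sigma_k^2$.

(2) Both functions satisfy

$$\phi(a,b)\le4b^2\ \ (a\ge0),\qquad\phi(0,b)\le4(b^-)^2,\qquad\lim_{a'\to a,\ b\to0}\frac{\phi(a',b)}{b^2}=1\ \ (a>0).\tag{3.2}$$

For (B), it is enough to consider an index whose limit $y_i$ is positive. Then $g_i(z^k)\to0$. Along any subsequence on which $g_i(z^k)/\sigma_k\to\beta\in[-\infty,\infty]$, (3.2) and Fatou's lemma give

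$$\liminf\ \sigma_k^{-2}\,\mathbb E[\phi(y_i^k,g_i(z^k)+\sigma_k\xi_i)]\ge\beta^2+\operatorname{Var}(\xi_i).$$

For (C), apply Lemma 3.1(2) at the given solution $z^*$, with $p_i=0$ if $y_i^*>0$ and $p_i=\sqrt{\sigma_k}$ otherwise. Call the resulting points $\tilde z^k$. If $y^*_i>0$, the $i$th term of $\theta_{\sigma_k}(\tilde z^k)/\sigma_k^2$ tends to $\mathbb E[\xi_i^2]$ by (3.2) and dominated convergence. If $y_i^*=0$, then $\tilde y_i^k=0$ and $g_i(\tilde z^k)/\sigma_k\to+\infty$, so the term tends to zero. ■

In case (1), the minimizing $\beta$ for $a>0$ is an expectile of $-\xi_i$ in the sense of Newey and Powell [14].

**Example 3.1** Let $X=[-2,2]$, $u=(x-1)^2$ and $g=y-x$, and let $\xi=\pm1$ with equal probabilities. The mean lower-level solution is $y=x^+$, and the mean problem is solved by $(1,1)$. Let $0<\lambda<\infty$.

(1) For $\phi_1$, the penalty is $\min(y,1)$, and the limit is $x=y=(1-\lambda/2)^+$.

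(2) For $\phi_{\min}$ and $\phi_{\rm FB}$, problem (1.3) is solved by $(1,1)$ if $\lambda<1$ and by $(0,0)$ if $\lambda>1$.

(3) For $\phi_2$, the penalty is $2y^2/(1+y^2)$. Its slope at zero vanishes, and every solution of (1.3) has $y>0$.

The choice of NCP function thus decides between soft thresholding, hard thresholding and no thresholding of the lower-level variable.

### 3.2 Error Bounds

We next compare (1.2) and (1.3) at fixed parameter values. As in [13, Theorem 3.5], whose argument is used in (3.3) below, $g$ need not be Lipschitz continuous.

**Theorem 3.3** *Suppose that*

(1) *for each $x\in X$, $g(x,\cdot)$ is strongly monotone on $\Re^m_+$ with modulus $\mu>0$, and the solution $y(x)$ of NCP$(g(x,\cdot))$ satisfies $\|y(x)\|_\infty\le R$, where $R\ge1$;*

(2) *for each $x\in X$, $u(x,\cdot)$ is Lipschitz on $\Re^m_+$ with constant $\ell$;*

(3) *$|\xi_i|\le c_i$ a.s. for each $i$.*

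*Put $c=(\sum_ic_i^2)^{1/2}$ and $\varepsilon=(\ell+2\rho\sigma c)^2/(4\mu\rho)$. Then, for all $\sigma,\rho>0$ and $x\in X$,*

$$-R\varepsilon\ \le\ \inf_{y\ge0}\{u(x,y)+\rho\theta_\sigma(x,y)\}-\big\{u(x,y(x))+\rho\sigma K(y(x))\big\}\ \le\ \varepsilon .$$

*In particular, if $(\hat x,\hat y)$ solves (1.2), then $(\hat x,y(\hat x))$ is $(R+1)\varepsilon$-optimal for (1.3) with $\lambda=\rho\sigma$.*

**Proof.** Fix $x$, omit it from the notation, and write $y^*=y(x)$. By Theorem 2.1, $K$ is Lipschitz with constant $c$. Also, $\psi_i(a,\beta)$ equals $a\beta$ for $\beta\ge c_i$ and equals $-\beta$ for $\beta\le-c_i$.

Given $y\ge0$, let $p_i$ be the projection of $g_i(y)$ onto $[-\sigma c_i,\sigma c_i]$. Put $D=\sum_i\phi_1(y_i,g_i(y)-p_i)$ and $\delta=\|y-y^*\|$. The description of $\psi_i$ gives

$$\theta_\sigma(y)=\sigma\sum_i\psi_i(y_i,p_i/\sigma)+D\ge\sigma K(y)+D .$$

For every $b\in\Re$ we have $(y_i-y^*_i)b\le R\,\phi_1(y_i,b)$. Since $(y-y^*)^Tg(y^*)\ge0$, it follows that

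$$\mu\delta^2\le(y-y^*)^Tg(y)\le RD+\sigma c\delta.\tag{3.3}$$

Using $R\ge1$, we obtain

$$u(y)+\rho\theta_\sigma(y)-u(y^*)-\rho\sigma K(y^*)\ \ge\ \frac{\rho\mu}R\delta^2-(\ell+2\rho\sigma c)\delta\ \ge\ -R\varepsilon .$$

For the upper bound, choose $\beta_i\in[-c_i,c_i]$ minimizing $\psi_i(y_i^*,\cdot)$, and let $y$ solve NCP$(g-\sigma\beta)$. Strong monotonicity gives $\delta:=\|y-y^*\|\le\sigma c/\mu$. The slope of $\psi_i(\cdot,\beta_i)$ is $\pi_i(\beta_i)$, which lies in $[0,c_i]$. As in the proof of Theorem 3.1,

$$\theta_\sigma(y)\le\sigma\sum_i\psi_i(y_i,\beta_i)\le\sigma K(y^*)+\sigma c\delta .$$

The difference to be estimated is therefore at most $(\ell+\rho\sigma c)\sigma c/\mu\le\varepsilon$. ■

For fixed $\lambda=\rho\sigma>0$, the error is $O(\sigma)$.

### 3.3 Stationary Points and Exact Zeros

Since (1.2) is generally nonconvex, we also study its stationary points. In this subsection, $X$ is convex and $u,g$ are continuously differentiable. By (2.1) and (3.1), the first-order necessary conditions for (1.2) at $z=(x,y)\in Z$ are

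$$g_x'(z)^T\eta-\nabla_xu(z)\in N_X(x),\qquad g_y'(z)^T\eta-\nabla_yu(z)=w,\tag{3.4}$$

where, with $\beta_i=g_i(z)/\sigma$ and some $\tau_i\in\partial\pi_i(\beta_i)$,

$$\eta_i=\rho\big(1-(1+y_i)\tau_i\big),\qquad w_i\le\rho\sigma\pi_i(\beta_i),\ \text{ with equality if }y_i>0.\tag{3.5}$$

We call such a point stationary. Below, $\partial\kappa_i$ denotes the set of supergradients.

**Theorem 3.4** *Let $\sigma_k\to0$ and $\rho_k\sigma_k\to\lambda\in(0,\infty)$. Suppose that stationary points $z^k=(x^k,y^k)$ of (1.2) converge to $\bar z\in\mathcal F$, and that the MPEC-MFCQ holds at $\bar z$.*

(1) *If $\bar y_i=0$, and either $g_i(\bar z)>0$ or $\xi_i$ is unbounded below, then $y_i^k=0$ for all large $k$.*

(2) *The point $\bar z$ is C-stationary for (1.3). That is, (3.4) holds at $\bar z$ with multipliers satisfying*

$$\begin{aligned}&\eta_i=0&&\text{if }g_i(\bar z)>0,\\ &w_i\in\lambda\,\partial\kappa_i(\bar y_i)&&\text{if }\bar y_i>0,\\ &\eta_i\big(\lambda\kappa_i'(0)-w_i\big)\ge0&&\text{if }\bar y_i=g_i(\bar z)=0.\end{aligned}$$

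*When $\kappa_i'(0)=\infty$, the last condition means $\eta_i\ge0$.*

**Proof.** Let $\eta^k,w^k,\tau^k,\beta^k$ be as in (3.4) and (3.5). Note that $\rho_k\to\infty$ and $\|w^k\|=O(1+\|\eta^k\|)$.

First consider an index with $g_i(\bar z)>0$. Then $\beta_i^k\to+\infty$, and the integrability of $\xi_i$ gives

$$0\le\rho_k(1-\tau_i^k)\le\frac{\rho_k\sigma_k}{g_i(z^k)}\ \beta_i^k\,\mathbb P(\xi_i\le-\beta_i^k)\to0 .$$

Since $\pi_i(\beta)\ge\beta$, we also have

$$y_i^k>0\ \Longrightarrow\ w_i^k\ge\rho_kg_i(z^k).\tag{3.6}$$

Hence $\rho_ky_i^k\le y_i^k|w_i^k|/g_i(z^k)$ for large $k$. As $y_i^k\to0$, we conclude that

$$\eta_i^k=\rho_k(1-\tau_i^k)-\rho_ky_i^k\tau_i^k=o(1+\|\eta^k\|)\qquad\text{if }g_i(\bar z)>0.\tag{3.7}$$

We next show that $\{\eta^k\}$ is bounded. Otherwise, pass to a subsequence on which $\|\eta^k\|\to\infty$, $\eta^k/\|\eta^k\|\to\hat\eta$ and $\tau^k\to\bar\tau$. Consider an index with $\bar y_i>0$, so that $w_i^k=\rho_k\sigma_k\pi_i(\beta_i^k)$ for large $k$. If $\bar\tau_i<1$, then $\beta_i^k$ is bounded above by (2.1), and $w_i^k$ is bounded. If $\bar\tau_i=1$, then

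$$\eta_i^k/\rho_k\to-\bar y_i\ne0,\qquad w_i^k/\rho_k=\mathbb E[(g_i(z^k)+\sigma_k\xi_i)^+]\to0 .$$

In both cases $w_i^k=o(\|\eta^k\|)$. Divide (3.4) by $\|\eta^k\|$ and use (3.7). The unit vector $\hat\eta$ then satisfies the system in Definition 3.1(2), a contradiction. Thus $\{\eta^k\}$ and $\{w^k\}$ are bounded.

It follows from (3.5) that $\tau_i^k\to1/(1+\bar y_i)$. By Lemma 2.1, for large $k$,

$$\pi_i(\beta_i^k)\in\partial\kappa_i(a_i^k),\qquad a_i^k:=1/\tau_i^k-1\to\bar y_i.\tag{3.8}$$

If $\bar y_i=0$, the supergradient inequality gives $\liminf\pi_i(\beta_i^k)\ge\kappa_i(a)/a$ for every $a>0$. Hence

$$\liminf\pi_i(\beta_i^k)\ge\kappa_i'(0)\qquad\text{if }\bar y_i=0.\tag{3.9}$$

Suppose that $\bar y_i=0$ and $y_i^k>0$ infinitely often. Since $w^k$ is bounded, (3.6) forces $g_i(\bar z)=0$, while (3.5) and (3.9) force $\kappa_i'(0)<\infty$. By Theorem 2.1, $\xi_i$ is then bounded below. This proves (1).

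For (2), pass to a subsequence with $(\eta^k,w^k)\to(\eta,w)$. Then (3.4) holds at $\bar z$, and the first two conditions follow from (3.7) and (3.8). Let $\bar y_i=g_i(\bar z)=0$.

If $\eta_i<0$, then $y_i^k>0$ for large $k$, because $\tau_i^k\le1$. Thus (3.5) and (3.9) give $\lambda\kappa_i'(0)\le w_i<\infty$.

If $\eta_i>0$, then $\tau_i^k<1$, and so $a_i^k>0$, for large $k$. Thus (3.8) gives $\pi_i(\beta_i^k)\le\kappa_i'(0)$, and (3.5) gives $w_i\le\lambda\kappa_i'(0)$. ■

**Example 3.2** Let $X=\Re$, $g=x$ and $u=(x-1)^2+(y-1)^2$. Without noise, $x=y=2/(2+\rho)$ is a stationary point of (1.2). These points have $y>0$ and tend to the origin, which is a local maximizer of $u$ on $\mathcal F$.

With Gaussian noise and parameters as in Theorem 3.4, no sequence of stationary points tends to the origin. Indeed, the MPEC-MFCQ holds there and (3.4) forces $\eta=-2$, whereas the theorem requires $\eta\ge0$.

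## 4 ERM Formulation for Affine SMPEC and SNCP

Stability may fail when the lower level has several solutions. We now drop this assumption. Let $X$ be convex and let

$$g(x,y)=Ax+My+q,$$

with arbitrary matrices $A$ and $M$. Write $\Phi(y,\eta)=\sum_i\Phi_i(y_i,\eta_i)$. By (2.2) and (3.1),

$$\theta_\sigma(x,y)=\max_{-y\le\eta\le e}\{\sigma\Phi(y,\eta)-\eta^Tg(x,y)\}.\tag{4.1}$$

For $z=(x,y)\in\mathcal F$, let $H(z)$ be the set of vectors $\eta$ satisfying

$$-y\le\eta\le e,\qquad\eta^Tg(z)=0,\qquad0\le y\perp g(z)-M^T\eta\ge0,\qquad A^T\eta\in N_X(x).$$

This set is compact and convex, and contains $0$. Define

$$J(z):=\max_{\eta\in H(z)}\Phi(y,\eta).$$

Then $J\ge K$. Under the MPEC-MFCQ, $H(z)=\{0\}$ and $J(z)=K(y)$.

**Theorem 4.1** *Let $X$ be convex and $g$ affine. Let $\sigma_k\to0$, $\rho_k\to\infty$ and $\rho_k\sigma_k\to\lambda\in[0,\infty]$. If $\mathcal F\ne\emptyset$, then every accumulation point of solutions of (1.2) minimizes $u+\lambda J$ on $\mathcal F$.*

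**Proof.** Condition (A) of Lemma 3.2 was proved in Theorem 3.1. We prove (B) and (C), with $\alpha_k=\sigma_k$, at an arbitrary $z=(x,y)\in\mathcal F$. Put $\bar g=g(z)$ and $I=\{i\mid\bar g_i>0\}$. For $\eta\ge-y$, the equation $\eta^T\bar g=0$ is equivalent to $\eta_I=0$.

Let $z^k\to z$ in $Z$, $\eta\in H(z)$ and $0<t<1$. Define $\eta_i^k=-y_i^k$ for $i\in I$, and $\eta_i^k=t\eta_i$ otherwise. Then $\eta^k\to t\eta$, and $-y^k\le\eta^k\le e$ for large $k$. Since $M^T\eta\le\bar g$ and $y^TM^T\eta=0$,

$$\eta^Tg(z^k)=\eta^TA(x^k-x)+(M^T\eta)^T(y^k-y)\le\bar g^Ty^k .$$

Consequently, for large $k$,

$$-(\eta^k)^Tg(z^k)\ \ge\ \sum_{i\in I}y_i^k\big(g_i(z^k)-t\bar g_i\big)\ \ge\ 0 .$$

By (4.1), $\liminf\theta_{\sigma_k}(z^k)/\sigma_k\ge\Phi(y,t\eta)$. Letting $t\uparrow1$ and maximizing over $\eta$ proves (B).

For (C), consider the convex cone of feasible directions

$$\mathcal D=\operatorname{cone}(X-x)\times\{v\mid v_i\ge0\text{ if }y_i=0\}.$$

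For $(h,v)\in\mathcal D$, the point $z+\sigma(h,v)$ lies in $Z$ when $\sigma$ is small. Put $\beta=Ah+Mv$. For $i\in I$, the identity $\psi_i(a,b)=ab+(1+a)\mathbb E[(b+\xi_i)^-]$ shows that $\psi_i(\sigma v_i,\bar g_i/\sigma+\beta_i)\to v_i\bar g_i$. Hence, by (3.1) and (2.2),

$$\begin{aligned}\lim_{\sigma\downarrow0}\frac{\theta_\sigma(z+\sigma(h,v))}\sigma&=v^T\bar g+\sum_{i\notin I}\psi_i(y_i,\beta_i)\\&=\max_{\eta\in B}\big\{\Phi(y,\eta)+v^T(\bar g-M^T\eta)-h^TA^T\eta\big\},\end{aligned}$$

where $B=\{\eta\mid-y\le\eta\le e,\ \eta_I=0\}$. Here we used $\Phi_i(0,0)=0$ for $i\in I$.

The expression in braces is continuous, concave in $\eta$ and affine in $(h,v)$, and $B$ is compact and convex. Sion's minimax theorem [20] therefore allows us to interchange $\inf_{\mathcal D}$ and $\max_B$. For $\eta\in B$, the infimum over $\mathcal D$ is $\Phi(y,\eta)$ if $\eta\in H(z)$, and is $-\infty$ otherwise. The infimum of the displayed limits is thus $J(z)$, which proves (C). ■

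For an SNCP with a monotone affine mean, this gives a rule for selecting among the solutions of the mean problem. The rule depends on $M$ and $q$ only through the solution set.

**Corollary 4.1** *Let $g(y)=My+q$ with $M$ positive semidefinite, and suppose that the solution set $S$ of NCP$(g)$ is nonempty and bounded. Then minimizers of $\theta_\sigma$ on $\Re^m_+$ exist and remain bounded as $\sigma\to0$. Their accumulation points minimize on $S$ the concave function*

$$J(y)=\max_{s\in S,\ s\le y+e}\ \sum_{i=1}^m(1+y_i)\,\Lambda_i\Big(1-\frac{s_i}{1+y_i}\Big).\tag{4.2}$$

*The minimizers of $J$ form a union of faces of the polytope $S$.*

**Proof.** Existence and boundedness follow as in Corollary 3.1, where that part of the proof did not use uniqueness. Apply Theorem 4.1 with $X$ a singleton, $u=0$ and $\rho_k=\sigma_k^{-2}$. To obtain (4.2), we show that

$$H(y)=\{s-y\mid s\in S,\ s\le y+e\}.$$

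Let $\eta\in H(y)$, and put $s=y+\eta\ge0$ and $w=g(y)-M^T\eta\ge0$. Then

$$0\le s^Tw=\eta^Tw=-\eta^TM\eta\le0 .$$

Hence $(M+M^T)\eta=0$, so $w=g(s)$ and $s\in S$.

Conversely, for positive semidefinite $M$, the set $S$ is polyhedral, and any $s,y\in S$ satisfy $s^Tg(y)=y^Tg(s)=0$ and $(M+M^T)(s-y)=0$ [8, Theorem 3.1.7]. Thus $s-y\in H(y)$ whenever $s\le y+e$.

The sum in (4.2) is jointly concave on the convex set $\{(y,s)\in S\times S\mid s\le y+e\}$, so $J$ is concave. If $J$ attains its minimum in the relative interior of a face, it is constant on that face. ■

**Example 4.1** Let $X$ be a singleton, let $g_1=g_2=y_1+y_2-1$, and let each $\xi_i$ be uniform on $[-1,1]$. Then $S$ is the segment joining $(1,0)$ and $(0,1)$, and $\Lambda_i(\tau)=\tau(1-\tau)$. Formula (4.2) gives

$$J(y)=1-\min_{s\in S}\sum_{i=1}^2\frac{s_i^2}{1+y_i}=\frac23\qquad\text{for all }y\in S .$$

Take $u=(y_1-y_2)^2$ and $6<\lambda<\infty$. By Theorem 4.1, solutions of (1.2) tend to $(\frac12,\frac12)$. This point does not solve (1.3), because its value $2\lambda/3$ exceeds the value $1+\lambda/2$ at $(1,0)$. Stability therefore cannot be omitted from Theorem 3.1.

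## 5 Conclusions

For small additive noise and at stable solutions, the ERM formulation defined by $\phi_1$ is a regularized version of the mean problem. The product $\rho\sigma$ sets the weight of the regularizer. The noise distribution sets its shape, which can be any function in $\mathcal K$. Under the MPEC-MFCQ and with square-integrable noise, the min and Fischer-Burmeister functions retain only the variances and give a weighted count of the positive lower-level variables. We have determined the limit at unstable points for $\phi_1$ with an affine mean and a convex upper-level set. For nonlinear means, that case remains open.
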